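# A clustering criterion for the uniform convergence rate of the frequency polygon under α-mixing samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** α-mixing; frequency polygon; Gumbel law; uniform weak consistency

**Mathematical Subject Classification:** 62G07; 62G20

We study the frequency polygon of a stationary sample with a Lipschitz density, uniformly bounded bivariate densities and mixing coefficients $\alpha(n)=O(n^{-\lambda})$, $\lambda\ge2$. For every binwidth with $b_n\to0$ and $nb_n/\log n\to\infty$, we give a necessary and sufficient condition for the rate $\max\{b_n,(\log n/(nb_n))^{1/2}\}$ to hold in probability, uniformly on the real line. The condition concerns the largest number of observations that one bin receives in a short time window. It holds for all these binwidths if any three observations lie within distance $\varepsilon$ with probability $O(\varepsilon^{1+2/\lambda})$. No moment condition is needed. If, in addition, $nb_n\ge(\log n)^{10}$ and a bias condition holds, the uniform error has a Gumbel limit. At $\lambda=2$, neither the mixing exponent nor the three-point exponent can be lowered.

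## 1. Introduction

The frequency polygon interpolates a histogram linearly between the midpoints of its bins. It is continuous and costs no more to compute than the histogram. Scott [17] developed its theory for independent data. Under strong mixing, Carbon, Garel and Tran [1] studied its integrated error and uniform consistency, and Yang [20] obtained uniform rates for the histogram.

Our starting point is Theorem 2.7 of Wang, Huang and Shen [19]. For $\alpha(n)=O(n^{-\lambda})$, it gives the uniform rate
$$R_n=\max\{b_n,(\log n/(nb_n))^{1/2}\}$$
in probability on compact sets, provided that
$$g_n:=b_n^{-2}(nb_n/\log n)^{-(\lambda-1)/2}\to0.\tag{1.1}$$
On the real line it requires $E|X_1|^{1/T}<\infty$ and $n^Tg_n\to0$. Thus narrower bins demand faster mixing. The same kind of trade-off appears in Hansen's results for kernel estimators [9].

Limit laws for the maximal deviation under independence go back to Smirnov [18]; see also Freedman and Diaconis [6] and, for the whole line, Giné, Koltchinskii and Sakhanenko [8]. For kernel estimators from time series, Neumann [13] and Liu and Wu [11] obtained distributional results using assumptions on conditional densities given the past. The Gaussian approximation of Chang, Chen and Wu [2] for α-mixing vectors assumes stretched exponential mixing.

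The following notion is due to Rosenblatt [16].

**Definition 1.1.** *A sequence $\{X_i\}$ is α-mixing if $\alpha(n)\to0$, where $\alpha(n)$ is the supremum of $|P(AB)-P(A)P(B)|$ over all $k$, all $A\in\sigma(X_i,i\le k)$ and all $B\in\sigma(X_i,i\ge k+n)$.*

Let $X_1,\dots,X_n$ have common density $f$. For $j\in\mathbb Z$, let $\upsilon_j$ be the number of observations in $I_j=[(j-1)b_n,jb_n)$, and put $m_j=(j-\frac12)b_n$. The frequency polygon $f_n$ is affine on each $[m_j,m_{j+1}]$ and satisfies
$$f_n(m_j)=\upsilon_j/(nb_n).\tag{1.2}$$

We show that, when $\lambda\ge2$, $f$ is Lipschitz and the bivariate densities are uniformly bounded, there is only one way for the rate $R_n$ to fail: a single bin receives too many observations in a short time. This gives a criterion that is necessary and sufficient for each individual process and binwidth. A condition on three observations at a time excludes such bursts, and then the trade-off between binwidth and mixing rate disappears. The criterion plays a role similar to Leadbetter's anti-clustering condition in extreme value theory [10].

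Section 2 states the results and Section 3 gives examples. Section 4 contains the lemmas and Section 5 the proofs.

Throughout, $C$ and $c$ are positive constants that do not depend on $n$, and $\|\cdot\|_\infty$ is the supremum norm. We write "w.h.p." for "with probability tending to one".

## 2. Assumptions and main results

### 2.1. Assumptions

Put $F=\|f\|_\infty$, $p_j=P(X_1\in I_j)$ and
$$\ell_n=\log(1/b_n),\qquad w_n=(nb_n\ell_n)^{1/2},\qquad \rho_n=w_n/(nb_n).$$

(A1) $b_n\to0$ and $nb_n/\log n\to\infty$.

(A2) $\{X_i\}$ is strictly stationary, $f$ is bounded, and $\alpha(n)=O(n^{-\lambda})$ for some $\lambda\ge2$.

(A3) For $i\ne k$, the pair $(X_i,X_k)$ has a density bounded by a constant that does not depend on $i,k$.

(A4) $f$ is Lipschitz on $\mathbb R$.

Two further conditions are used only where stated.

(B1) For all distinct $i,k,l$ and all $\varepsilon>0$,
$$P(|X_k-X_i|\le\varepsilon,\ |X_l-X_i|\le\varepsilon)\le C\varepsilon^{1+2/\lambda}.$$

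(B2) Either $nb_n^3=o(\ell_n)$, or $f'$ is Lipschitz and $nb_n^5=o(\ell_n)$.

**Remark 2.1.** Assumptions (A1)–(A4) follow from those with the same labels in [19]. The moment assumption (A5) of that paper is never used.

Call a sequence of positive integers $K_n$ *admissible* if
$$nK_n^{-\lambda}=o(w_n)\quad\text{and}\quad K_n=O\big((n/b_n)^{1/4}\big).\tag{2.1}$$
The choice $\lceil(n/b_n)^{1/4}\rceil$ is always admissible, and every admissible sequence is $o(\sqrt n)$. Define the largest cluster size
$$Q_n=\max_j\ \max_{0\le i\le n-K_n}\#\{k:\ i<k\le i+K_n,\ X_k\in I_j\}.$$

### 2.2. Main results

**Theorem 2.2.** *Assume (A1)–(A3), and let $K_n$ be admissible. There is a constant $C$ such that, w.h.p.,*
$$\frac{Q_n}{nb_n}-C\rho_n\le\|f_n-Ef_n\|_\infty\le C\Big(\frac{Q_n}{nb_n}+\rho_n\Big).\tag{2.2}$$
*If (A4) also holds, then:*

(1) *$\|f_n-f\|_\infty\to0$ in probability if and only if $Q_n=o_P(nb_n)$;*

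(2) *the rate*
$$\sup_{x\in\mathbb R}|f_n(x)-f(x)|=O_P(R_n)\tag{2.3}$$
*holds if and only if $Q_n=O_P(nb_nR_n)$.*

**Theorem 2.3.** *Assume (A1)–(A4). Suppose that either (B1) holds or*
$$\Delta_n:=nw_n^{-1-\lambda}\to0.\tag{2.4}$$
*Then $Q_n=o_P(w_n)$ for some admissible $K_n$, and (2.3) holds.*

**Remark 2.4.** We have $\Delta_n\le b_ng_n$ for large $n$, so Theorem 2.3 contains both parts of [19, Theorem 2.7]. For $b_n=(\log n/n)^{1/3}$, that theorem needs $\lambda>3$ on compact sets and $\lambda>3+3T$ on $\mathbb R$, while (2.4) holds for every $\lambda\ge2$. For $b_n=n^{-a}$, condition (1.1) needs $\lambda>1+4a/(1-a)$, and it fails for every $\lambda$ when $nb_n$ is a power of $\log n$. Under (B1), $\lambda=2$ suffices throughout the range (A1).

Clusters can also be removed from the data. Cut the sample into consecutive blocks of length $\lceil(n/b_n)^{1/4}\rceil$, the last possibly shorter, and let $N_{kj}$ count the observations of block $k$ in $I_j$. Define $\tilde f_n$ by (1.2), with $\sum_k\min(N_{kj},w_n)$ in place of $\upsilon_j$. A different blockwise modification, by median of means, is studied for kernel estimators in [12].

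**Corollary 2.5.** *Under (A1)–(A4) alone, $\|\tilde f_n-f\|_\infty=O_P(R_n)$.*

We next determine the distribution of the error. Let $Z$ be standard normal, put $B_j=p_j/b_n-f(m_j)$ and $a_n=(2nb_n\ell_n/F)^{1/2}$, and let $d_n$ solve
$$\sum_jP\Big(\Big|B_j+Z\sqrt{p_j/(nb_n^2)}\Big|>d_n\Big)=1.\tag{2.5}$$

**Theorem 2.6.** *Assume (A1)–(A4), (B2), and $nb_n\ge(\log n)^{10}$ for large $n$. Suppose that $Q_n=o_P(w_n)$ for some admissible $K_n$, as is the case under (B1) or (2.4). Then $d_n$ is well defined for large $n$, $d_n\sim\sqrt{2F}\rho_n$, and*
$$P\big(a_n(\|f_n-f\|_\infty-d_n)\le y\big)\to\exp(-e^{-y}),\qquad y\in\mathbb R.$$
*Without (B2), the same holds for $\|f_n-Ef_n\|_\infty$, with $B_j$ replaced by $0$ in (2.5).*

**Theorem 2.7.** *Let $\lambda>1$, $1\le\gamma\le2$ and $\gamma<\lambda/(\lambda-1)$. There exist $a\in(0,1)$ and a strictly stationary sequence that satisfies $\alpha(n)=O(n^{-\lambda})$, (A3), (A4) and the bound in (B1) with exponent $\gamma$, but for which (2.3) fails with $b_n=n^{-a}$.*

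**Remark 2.8.** Hence (A1)–(A4) alone do not imply (2.3) for any $\lambda$. Moreover, the pair $(\lambda,\gamma)=(2,2)$ gives (2.3) for all binwidths in (A1), and this becomes false if either exponent is lowered. We do not claim that $1+2/\lambda$ is optimal for $\lambda>2$, or that the power $10$ in Theorem 2.6 is optimal.

## 3. Examples

Condition (B1) involves only three-dimensional distributions. It holds for every $\lambda\ge2$ if the vectors $(X_k-X_i,X_l-X_i)$ have uniformly bounded densities.

In particular, suppose that $X_i$ has a conditional density given the past that is bounded by $M$. Conditioning successively bounds the bivariate densities by $M^2$ and the probability in (B1) by $(4M\varepsilon)^2$. Thus (A3) and (B1) hold for stationary Markov chains with a bounded transition density, and for the Gaussian ARMA(1,1) models simulated in [19]. For the latter, Theorem 2.6 covers every binwidth between $(\log n)^{10}/n$ and $Cn^{-1/5}$.

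## 4. Lemmas

In this section (A1)–(A3) are in force. We drop the index $n$ where convenient, take $n$ large, and ignore bins with $p_j=0$. Put $\sigma=\sqrt{nb}$ and $S_j=\upsilon_j-np_j$. For a set $A$ of indices, let $N_j(A)=\#\{i\in A:X_i\in I_j\}$.

By (A1), $\ell\le\log n$ and $w/\log n\to\infty$. For the latter, consider $b\le n^{-1/2}$ and $b>n^{-1/2}$ separately. Linear interpolation gives
$$\|f_n-Ef_n\|_\infty=\frac{\sup_j|S_j|}{nb},\qquad\text{and, under (A4),}\quad\|Ef_n-f\|_\infty\le Cb.\tag{4.1}$$
Since $xe^{-x}$ decreases on $[1,\infty)$,
$$\sum_je^{-z/y_j}\le y^{-1}e^{-z/y}\sum_jy_j\qquad\text{whenever }0<y_j\le y\le z.\tag{4.2}$$

**Lemma 4.1** (Dehling and Philipp [5]). *Let $\xi$ and $\eta$ be random elements of a separable Hilbert space, determined by $(X_i)_{i\le k}$ and $(X_i)_{i\ge k+h}$ respectively. If $\|\xi\|\le M_1$ and $\|\eta\|\le M_2$, then*
$$|E\langle\xi,\eta\rangle-\langle E\xi,E\eta\rangle|\le CM_1M_2\,\alpha(h),$$
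*where $C$ is an absolute constant.*

For square-summable sequences, changing the signs of coordinates gives the same bound for $\sum_j|\mathrm{Cov}(\xi_j,\eta_j)|$. Complex coordinates are handled by taking real and imaginary parts.

The next lemma replaces blocks by independent ones, at a total cost that does not depend on the number of bins. Its telescoping argument follows Newman's inequality for characteristic functions [14] and Rio's version of the Lindeberg method [15].

**Lemma 4.2.** *Let $A_1,\dots,A_H$ be successive intervals of indices, separated by gaps of length at least $K$. Let $\xi_k=(\xi_{kj})_j$ be a real sequence determined by $(X_i)_{i\in A_k}$, with $\sum_j\xi_{kj}^2\le\Gamma$. Let $\xi_1^*,\dots,\xi_H^*$ be independent, with $\xi_k^*$ distributed as $\xi_k$. Then, for all $x$ and all $t>0$,*
$$\sum_jP\Big(\sum_k\xi_{kj}\ge x+t\Big)\le\sum_jP\Big(\sum_k\xi_{kj}^*>x\Big)+\frac{C(H-1)\Gamma}{K^\lambda t^2}.$$

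*Proof.* Put $W_{kj}=\sum_{l\le k}\xi_{lj}$ and $D_j(z)=Ee^{izW_{Hj}}-\prod_kEe^{iz\xi_{kj}}$. Telescoping twice,
$$|D_j(z)|\le\sum_{k=2}^H\big|\mathrm{Cov}(e^{izW_{k-1,j}},e^{iz\xi_{kj}})\big|\le\sum_{k=2}^H\sum_{l<k}\big|\mathrm{Cov}(e^{izW_{lj}}-e^{izW_{l-1,j}},\,e^{iz\xi_{kj}}-1)\big|.$$
As sequences in $j$, both arguments of the last covariance have Euclidean norm at most $|z|\sqrt\Gamma$. They are separated by a lag of at least $(k-l)K$. Lemma 4.1 therefore gives
$$\sum_j|D_j(z)|\le Cz^2(H-1)\Gamma K^{-\lambda}.$$

Fix a smooth nondecreasing function $\phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. By Fourier inversion,
$$\phi(y)-\phi(y')=\frac1{2\pi}\int\widehat{\phi'}(z)\,\frac{e^{izy}-e^{izy'}}{iz}\,dz.$$
Consequently,
$$\sum_j\Big|E\phi\Big(\frac{W_{Hj}-x}t\Big)-E\phi\Big(\frac{\sum_k\xi^*_{kj}-x}t\Big)\Big|\le\int\frac{|\widehat{\phi'}(z)|}{|z|}\sum_j|D_j(z/t)|\,dz.$$
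Since $\widehat{\phi'}$ decreases rapidly, the lemma follows. □

Define
$$c_{jk}(h)=\mathrm{Cov}(1_{\{X_1\in I_j\}},1_{\{X_{1+h}\in I_k\}}),\qquad r_{jk}=p_jp_k+\sum_{h\ge1}\big(|c_{jk}(h)|+|c_{kj}(h)|\big),$$
and put $v_j=p_j+r_{jj}$. Then $\mathrm{Var}\,N_j(A)\le|A|v_j$.

**Lemma 4.3.**

(1) *$\sup_jv_j\le Cb$ and $\sum_jv_j\le C$.*

(2) *For every $\varepsilon>0$, one can delete at most $C\varepsilon^{-2}$ bins so that $r_{jk}\le\varepsilon b$ for all remaining $j,k$, including $j=k$.*

(3) *If $A$ is an interval of length $m$, then*
$$E[N_j(A)(N_j(A)-1)]\le Cm^2b^2,\qquad\sum_jE(N_j(A)-mp_j)^4\le Cm^2.$$

*Proof.* Take $q$ pairs $(j_i,k_i)$ with the $j_i$ distinct and the $k_i$ distinct. By (A3) and Lemma 4.1, $\sum_i|c_{j_ik_i}(h)|\le C\min(qb^2,h^{-2})$. Also $\sum_ip_{j_i}p_{k_i}\le\min(1,F^2qb^2)$. Summing over $h$ yields
$$\sum_ir_{j_ik_i}\le C\min(1,b\sqrt q).$$
This proves (1). It also shows that a family of disjoint sets $\{j,k\}$ with $r_{jk}>\varepsilon b$ has at most $C\varepsilon^{-2}$ members. Deleting the bins of a maximal such family proves (2).

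The first bound in (3) follows from (A3). For the second, take independent random signs $\epsilon_j$, independent of the sample, and put $\eta_i=\sum_j\epsilon_j(1_{\{X_i\in I_j\}}-p_j)$. Jensen's inequality gives
$$\sum_j(N_j(A)-mp_j)^4\le E_\epsilon\Big(\sum_{i\in A}\eta_i\Big)^4.$$
For fixed signs, the $\eta_i$ are centered and bounded by $2$. Let $i_1\le\dots\le i_4$ have successive gaps $h_1,h_2,h_3$, with maximum $h$. Splitting at the largest gap gives
$$|E\eta_{i_1}\eta_{i_2}\eta_{i_3}\eta_{i_4}|\le C(1+h)^{-2}+C(1+h_1)^{-2}(1+h_3)^{-2}.$$
At most $3m(1+h)^2$ quadruples have largest gap $h$. Both terms therefore sum to $O(m^2)$. □

**Lemma 4.4.** *Let $K$ be admissible. Cut an interval of $m\le n$ indices into consecutive blocks of length $K$, the last possibly shorter, with bin counts $N_{kj}$. Put*
$$S_j^t=\sum_k\min(N_{kj},t)-mp_j.$$
*There are constants $C_1$ and $c_1\in(0,\frac12]$ such that, for $t\ge\sigma$, $x\ge C_1t$ and every set $\mathcal E$ of bins,*
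$$\sum_{j\in\mathcal E}P(|S_j^t|>x)\le C\sum_{j\in\mathcal E}\exp\Big(-\frac{c_1x^2}{mv_j}\Big)+C\,\frac mn\Big\{\frac{n}{K^\lambda t}+\Big(\frac\sigma t\Big)^{10}+ne^{-t}\Big\}.$$

*Proof.* Put $\zeta_{kj}=\min(N_{kj},t)-E\min(N_{kj},t)$. Then $|\zeta_{kj}|\le t$ and $\sum_j\zeta_{kj}^2\le4Kt$. Comparison with an independent copy of $N_{kj}$ shows that
$$E\zeta_{kj}^2\le\mathrm{Var}\,N_{kj},\qquad E\zeta_{kj}^4\le16E(N_{kj}-EN_{kj})^4.$$

By (2.1), $EN_{kj}\le FKb\le t/2$. Hence $(N_{kj}-t)_+\le(N_{kj}-EN_{kj})^2/t$, and so $|ES_j^t|\le mv_j/t\le Ct$. Put $y=x/4$. For $C_1$ large, we have $y\ge8t$, and $|S_j^t|>x$ forces one of the four sums
$$\pm\sum_{k\text{ odd}}\zeta_{kj},\qquad\pm\sum_{k\text{ even}}\zeta_{kj}$$
to exceed $y+t$. By Lemma 4.2, at a total cost $CmK^{-\lambda}/t$, it suffices to bound $\sum_{j\in\mathcal E}P(U_j>y)$, where $U_j$ is such a sum with independent terms.

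Define
$$\mu_j=t^{-4}\sum_kE\big[\zeta_{kj}^41_{\{|\zeta_{kj}|>4\}}\big].$$
A block of length $K'$ satisfies $E[\zeta_{kj}^21_{\{|\zeta_{kj}|>4\}}]\le C(K'b)^2$. Indeed, if $K'p_j\le1$, then $|\zeta_{kj}|>4$ implies $\zeta_{kj}^2\le2N_{kj}(N_{kj}-1)$, and Lemma 4.3(3) applies. Otherwise $K'b>1/F$, and the variance bound suffices.

It follows that $\mu_j\le CmKb^2/t^2$. Lemma 4.3(3) also gives $\sum_j\mu_j\le CmK/t^4$. Since $K^4\le Cn/b$,
$$\sum_j\mu_j^4\le Cm^4K^4b^6t^{-10}\le C\,\frac mn\Big(\frac\sigma t\Big)^{10}.\tag{4.3}$$

We now use the method of Fuk and Nagaev [7]. We have $e^z\le1+z+e^4z^2/2$ for $z\le4$, and $e^z/z^4$ increases for $z\ge4$. Thus, for $0<\theta\le1$,
$$Ee^{\theta U_j}\le e^\psi,\qquad\psi=\tfrac12e^4\theta^2mv_j+\mu_je^{\theta t}.$$
If $\mu_j\ge1$, then $P(U_j>y)\le\mu_j^4$ trivially. Otherwise choose
$$\theta=\min\{y/(e^4mv_j),\ t^{-1}\log(1/\mu_j),\ 1\},$$
so that $\psi\le\theta y/2+1$. If $\theta<1$, Markov's inequality gives
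$$P(U_j>y)\le e^{1-\theta y/2}\le e\exp\big(-y^2/(2e^4mv_j)\big)+e\mu_j^4.$$
If $\theta=1$, apply Markov's inequality to $e^{U_j}-1-U_j$. Since $\mu_j\le mv_j$, we have $\psi\le Cmv_je^t$, and so
$$P(U_j>y)\le\frac{e^\psi-1}{e^y-1-y}\le2\psi e^{1-y/2}\le Cmv_je^{-t}.$$
Summing over $j$, and using (4.3) and Lemma 4.3(1), completes the proof. □

## 5. Proofs of main results

### 5.1. Proof of Theorem 2.2 and Corollary 2.5

Apply Lemma 4.4 to the whole sample and all bins, with $t_i=2^iw$ and $x=C_2t_i$ for $i\ge0$. If $C_2$ is large, (4.2) and Lemma 4.3(1) give
$$P\Big(\sup_j|S_j^{t_i}|>C_2t_i\Big)\le C\Big\{b^{2\cdot4^i-1}+2^{-i}\frac n{K^\lambda w}+2^{-10i}\ell^{-5}+ne^{-2^iw}\Big\}.$$
The sum over $i$ tends to zero. Hence, w.h.p.,
$$\sup_j|S_j^{t_i}|\le C_2t_i\qquad\text{for all }i\ge0.\tag{5.1}$$

Take the least $i$ with $t_i\ge Q_n$. Then $S_j=S_j^{t_i}$ for all $j$, and $t_i\le w+2Q_n$. This proves the upper bound in (2.2).

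A window of length $K$ meets at most two blocks. For a bin attaining $Q_n$, (5.1) therefore gives
$$S_j=S_j^w+\sum_k(N_{kj}-w)_+\ge Q_n-(C_2+2)w.$$
This proves the lower bound.

Statements (1) and (2) follow from (2.2) and (4.1), because $\rho_n\le R_n\to0$. The corollary follows from (4.1) and the case $i=0$ of (5.1). □

### 5.2. Proof of Theorem 2.3

Suppose that (B1) holds. The sequence $K=\lceil(n/b)^{1/(2\lambda)}\rceil$ is admissible, since $nK^{-\lambda}\le\sigma=o(w)$. Every window lies in one of $O(n/K)$ intervals $A$ of length $2K$. For each of them, (B1) gives
$$E\sum_jN_j(A)(N_j(A)-1)(N_j(A)-2)\le CK^3b^{1+2/\lambda}.$$
Thus, for fixed $\varepsilon>0$ and large $n$,
$$P(Q_n>\varepsilon w)\le\frac{CnK^2b^{1+2/\lambda}}{\varepsilon^3w^3}\le\frac{C(nb)^{1/\lambda-1/2}}{\varepsilon^3\ell^{3/2}}\to0.$$

Suppose instead that (2.4) holds. Take
$$K=\min\big\{\lceil w\Delta_n^{1/(2\lambda)}\rceil,\ \lceil(n/b)^{1/4}\rceil\big\}.$$
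Then $nK^{-\lambda}/w\le\max(\Delta_n^{1/2},\ell^{-1/2})$, so $K$ is admissible, and $Q_n\le K=o(w)$.

In both cases Theorem 2.2 gives (2.3). □

### 5.3. Proof of Theorem 2.6

Put $u=\sqrt{2F}\,w$. Let $\delta_j$ be deterministic numbers with $\sup_j|\delta_j|=o(u)$. We first prove that
$$P\Big(\sup_j|S_j+\delta_j|\le x_n+\frac{yu}{2\ell}\Big)\to\exp(-e^{-y}).\tag{5.2}$$
Here $x_n$ solves $\Lambda(x_n)=1$, where $\Lambda(x)=\sum_jP(|G_j+\delta_j|>x)$ and the $G_j\sim N(0,np_j)$ are independent.

**Step 1: the Gaussian maximum.** The function $\Lambda$ is finite, continuous and strictly decreasing for $x>\sup_j|\delta_j|$. Let $x\sim zu$ with $z>0$, and let $0<\vartheta\le1$. By (4.2), the bins with $p_j\le\vartheta Fb$ contribute at most $b^{z^2/\vartheta-1+o(1)}$ to $\Lambda(x)$.

If $\vartheta<1$, continuity of $f$ gives at least $c_\vartheta/b$ bins with $p_j>\vartheta Fb$. They contribute at least $b^{z^2/\vartheta-1+o(1)}$. Therefore $\Lambda(zu)\to\infty$ for $z<1$, and $\Lambda(zu)\to0$ for $z>1$. So $x_n$ exists and $x_n\sim u$.

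For $x\sim u$ and $\vartheta<1$, the bins with $p_j\le\vartheta Fb$ contribute $o(1)$. For the others, Mills' ratio shows that moving from $x_n$ to $x_n+yu/(2\ell)$ multiplies each term by $\exp(-yFb/p_j+o(1))$, uniformly in $j$. Letting $\vartheta\uparrow1$ gives $\Lambda(x_n+yu/(2\ell))\to e^{-y}$. The individual terms tend to zero uniformly. By independence, (5.2) holds with $G_j$ in place of $S_j$.

**Step 2: deleting exceptional bins.** Put
$$\tau=\sigma\ell^{-5}\ge1,\qquad L=\lceil(n/b)^{1/4}\ell^3\rceil.$$
Then
$$nL^{-2}\le\tau/\ell,\qquad Lb=o(\tau),\qquad L\le n^{2/3}.\tag{5.3}$$
With $N_j=N_j(\{1,\dots,2L\})$, define $e_j=E[N_j^21_{\{N_j>\tau\}}]/(Lb)$. On $\{N_j>\tau\}$ we have $N_j\ge2$ and $N_j\le2(N_j-EN_j)$. Lemma 4.3(3) therefore gives $e_j\le CLb$ and $\sum_je_j\le CL/(b\tau^2)$. Hence
$$\sum_je_j^4\le CL^4b^2/\tau^2\le C\ell^{22}.$$

Fix a small $\kappa>0$. Delete the bins with $e_j>b^\kappa$, and those given by Lemma 4.3(2) with $\varepsilon=\ell^{-5}$. Together they number at most $b^{-5\kappa}$. Delete also the bins with $v_j\le b/\ell$. The remaining set $J$ satisfies $|J|\le C\ell/b$.

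Using $v_j\le Cb$ for the first group and (4.2) for the second, we obtain
$$\sum_{j\notin J}\exp\Big(-\frac{c_1u^2}{4nv_j}\Big)\le b^{c-5\kappa}+C\ell b^{-1}e^{-c\ell^2}.$$
Here $c$ does not depend on $\kappa$, and we choose $\kappa<c/5$. Apply Lemma 4.4 with $m=n$, $x=u/2$ and $t=x/C_1$. Since $Q_n\le t$ w.h.p., and since $p_j\le v_j$,
$$\sup_{j\notin J}|S_j|\le u/2\quad\text{and}\quad\sup_{j\notin J}|G_j|\le u/2\qquad\text{w.h.p.}\tag{5.4}$$

**Step 3: truncation.** Cut the sample into consecutive intervals $A_1,\dots,A_H$ with lengths in $[L,2L]$. Apply Lemma 4.4 to each, with $t=\varepsilon w$ and $x=C_1t$, and sum the bounds. By (4.2) and (5.3), the exponential terms total at most $Cnb^{-1}\exp(-c\varepsilon^2n^{1/3})$. The other terms also total $o(1)$. As $Q_n=o_P(w)$ and $\varepsilon>0$ is arbitrary,
$$\max_{l,j}N_j(A_l)=o_P(w).\tag{5.5}$$

For $j\in J$, put
$$D_{lj}=(N_j(A_l)-\tau)_+,\qquad\zeta_{lj}=\min(N_j(A_l),\tau)-E\min(N_j(A_l),\tau),\qquad T_j=\sum_l\zeta_{lj}.$$
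Set $\zeta_l=0$ for $l\le0$. We have $\|\zeta_l\|_\infty\le\tau$, $\|\zeta_l\|_2\le4L$ and $\|\zeta_l\|_2^2\le8L\tau$. Since $e_j\le b^\kappa$,
$$S_j=T_j+\sum_l(D_{lj}-ED_{lj}),\qquad ED_{lj}^2\le Lb^{1+\kappa},\qquad\sum_lED_{lj}\le b^\kappa\sigma^2/\tau\le\tau.\tag{5.6}$$
For $j,k\in J$ we also have
$$\big|E\zeta_{lj}\zeta_{lk}-|A_l|p_j1_{\{j=k\}}\big|+|E\zeta_{l-1,j}\zeta_{lk}|\le CLb\ell^{-5}.\tag{5.7}$$
Indeed, for the untruncated centered counts the left side is at most $4Lr_{jk}$. By (5.6) and the Cauchy–Schwarz inequality, truncation changes it by $O(Lb^{1+\kappa/2})$.

**Step 4: Gaussian approximation.** We use the smooth maximum as in Chernozhukov, Chetverikov and Kato [3]. Put $\beta=\ell^{8/5}/\sigma$, so that $\beta\tau\le1$. With $\phi$ as in Lemma 4.2, define for $z\in\mathbb R^J$ and $x\in\mathbb R$
$$\Phi(z)=\beta^{-1}\log\sum_{j\in J}2\cosh(\beta(z_j+\delta_j)),\qquad\Psi(z)=\phi\big(\beta(\Phi(z)-x)\big).$$
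Then $0\le\Phi(z)-\max_J|z_j+\delta_j|\le C\ell/\beta$.

Let $\pi_j(z)$ be the probability weights proportional to $\cosh(\beta(z_j+\delta_j))$. They satisfy $\pi_j(z+\xi)\le e^{2\beta\|\xi\|_\infty}\pi_j(z)$. The derivatives of $\beta\Phi$ of order $k$ are $\beta^k$ times the cumulants of a signed coordinate vector whose index has law $\pi(z)$. Hence
$$\sum_j|\partial_j\Psi|\le C\beta,\qquad\sum_{j,k}|\partial_{jk}\Psi|\le C\beta^2,$$
$$|D^3\Psi(z)[\xi,\eta,\eta']|\le C\beta^3\|\xi\|_\infty\sum_j\pi_j(z)(\eta_j^2+\eta_j'^2).\tag{5.8}$$

Take centered Gaussian vectors $Y_l$ with covariance $\Sigma_l=|A_l|\,\mathrm{diag}(p_j)_{j\in J}$, independent of each other and of the sample. Their sum has the law of $G=(G_j)_{j\in J}$. For fixed $l$, put
$$W_i=\sum_{k\le l-i}\zeta_k+\sum_{k>l}Y_k,\qquad i=1,2,3.$$
Taylor's formula and (5.8) give
$$\Psi(W_1+\zeta_l)-\Psi(W_1)=D\Psi(W_2)[\zeta_l]+D^2\Psi(W_3)[\zeta_{l-1}+\tfrac12\zeta_l,\zeta_l]+\mathcal R,$$
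$$|\mathcal R|\le C\beta^3\tau\sum_j\pi_j(W_3)(\zeta_{l-1,j}^2+\zeta_{lj}^2).$$
In each term, a whole block separates $W_i$ from the $\zeta$'s that multiply it. Apply Lemma 4.1 conditionally on the $Y_k$, using the Frobenius norm for the second derivative. Together with (5.7), this shows that $E\Psi(W_1+\zeta_l)-E\Psi(W_1)$ equals
$$\tfrac12E\langle D^2\Psi(W_3),\Sigma_l\rangle+O\big(\beta L\alpha(L)+\beta^2Lb\ell^{-5}+\beta^3\tau Lb\big).$$

On the other hand, Gaussian interpolation gives
$$E\Psi(W_1+Y_l)-E\Psi(W_1)=\tfrac12\int_0^1E\langle D^2\Psi(W_1+\sqrt\theta\,Y_l),\Sigma_l\rangle\,d\theta.$$
By (5.8), $\sum_j|\partial_{jj}\Psi(z)-\partial_{jj}\Psi(z')|\le C\beta^3\|z-z'\|_\infty$. Also $E\|Y_l\|_\infty\le C\sqrt{Lb\ell}\le\tau$. The last display therefore equals $\frac12E\langle D^2\Psi(W_3),\Sigma_l\rangle+O(\beta^3\tau Lb)$.

Subtracting and summing over $l$ gives, uniformly in $x$,
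$$|E\Psi(T)-E\Psi(G)|\le C\big(\beta n\alpha(L)+\beta^2\sigma^2\ell^{-5}+\beta^3\tau\sigma^2\big)=O(\ell^{-1/5}).$$
The smoothing width $C\ell/\beta$ is $o(u/\ell)$. By Step 1 and (5.4), relation (5.2) thus holds for $\max_J|T_j+\delta_j|$. In particular, this maximum is $(1+o_P(1))u$.

**Step 5: truncated bins do not attain the maximum.** Let $\nu_j=\#\{l:N_j(A_l)>\tau\}$. Fix an integer $s$ with $2/(s-1)\le\kappa/8$. For a residue $i$ modulo $s$, remove the blocks $A_l$ with $l\equiv i$. The other blocks form runs of at most $s-1$ blocks, separated by gaps of length at least $L$.

For a run $\mathcal B$, put $\zeta_{\mathcal Bj}=\sum_{l\in\mathcal B}\zeta_{lj}$, and let $\chi_{\mathcal Bj}$ indicate that $N_j(A_l)>\tau$ for some $l\in\mathcal B$. Denote their sums over the runs by $T_j^{(i)}$ and $\nu_j^{(i)}$.

For either choice of sign, the vectors $\pm\zeta_{\mathcal B}+\frac14\kappa u\chi_{\mathcal B}$ have squared norm at most $Cu^2L/\tau$. Apply Lemma 4.2 to them with $t=u/(2s)$ and $x=u+t$. By (5.3), its error term is $O(1/\ell)$.

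To bound the independent sums, take $\theta=2\ell/u$, so that $\theta s\tau\to0$. For $j\in J$ we have $v_j\le Fb+b\ell^{-5}$. With (5.6) and $e_j\le b^\kappa$, this gives
$$\sum_{\mathcal B}E\zeta_{\mathcal Bj}^2\le(1+o(1))F\sigma^2,\qquad\sum_{\mathcal B}E\chi_{\mathcal Bj}\le b^\kappa\ell^{10}.$$
Since $e^{\theta\kappa u/4}=b^{-\kappa/2}$, the logarithm of the moment generating function of the independent sum at $\theta$ is at most
$$(1+o(1))\tfrac12\theta^2F\sigma^2+2b^{\kappa/2}\ell^{10}=(1+o(1))\ell.$$
Its probability of exceeding $u+t$ is thus at most $b^{1+1/s-o(1)}$. As $|J|\le C\ell/b$, we have, w.h.p.,
$$|T_j^{(i)}|+\tfrac14\kappa u\,\nu_j^{(i)}\le(1+1/s)u\qquad\text{for all }i\text{ and all }j\in J.$$
Summing over $i$ gives
$$(s-1)|T_j|+\tfrac14\kappa u\sum_i\nu_j^{(i)}\le(s+1)u.$$

If $\nu_j\ge1$, then $\sum_i\nu_j^{(i)}\ge\max(\nu_j,s-1)$. For such bins, it follows that $|T_j|\le(1-\kappa/8)u$ and $\nu_j\le4(s+1)/\kappa$. By (5.5) and (5.6), also $|S_j|\le(1-\kappa/8)u+o_P(u)$, uniformly over these bins. If $\nu_j=0$, then $|S_j-T_j|\le\tau$ by (5.6).

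Together with (5.4) and Step 4, this shows that $\sup_j|S_j+\delta_j|$ and $\max_J|T_j+\delta_j|$ differ, w.h.p., by at most $\tau=o(u/\ell)$. This proves (5.2). Taking $\delta_j=0$ proves the assertion about $\|f_n-Ef_n\|_\infty$.

**Step 6: the bias.** Put $B=Ef_n-f$ and $u'=u/(nb)=\sqrt{2F}\rho_n$. The slope of $Ef_n$ on $[m_j,m_{j+1}]$ is a weighted average of $f'$ over $I_j\cup I_{j+1}$. Hence $\|B\|_\infty+b\,\mathrm{Lip}(B)$ is $O(b)$ under (A4), and $O(b^2)$ if $f'$ is Lipschitz. Under (B2) it is $o(u')$.

Taking $\delta_j=nbB_j$ in (5.2) gives the stated limit law for $\sup_j|f_n(m_j)-f(m_j)|$. In particular, this supremum exceeds $0.9u'$ w.h.p. It remains to show that, w.h.p., it equals $\|f_n-f\|_\infty$.

At the bin edge $jb$, the function $f_n-Ef_n$ equals $(S_j+S_{j+1})/(2nb)$. Apply the centered result, already proved, to the two partitions obtained by merging adjacent bins. The sequence $K$ remains admissible, and $Q_n$ at most doubles. Thus, w.h.p., $|f_n-Ef_n|\le0.72u'$ at every bin edge.

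Suppose that $|f_n(x)-f(x)|\ge0.9u'$ at a point $x$ between a bin edge and the adjacent midpoint. Then $|f_n(x)-Ef_n(x)|\ge0.8u'$. The function $f_n-Ef_n$ is affine there, so its modulus increases from $x$ to the midpoint with slope at least $0.16u'/b$. This exceeds $\mathrm{Lip}(B)$ for large $n$. Therefore $|f_n-f|$ is at least as large at the midpoint as at $x$. □

### 5.4. Proof of Theorem 2.7

The construction uses one long excursion, a mechanism familiar from lower bounds for slowly mixing Markov chains [4].

**Parameters.** Put $K=\lfloor n^{1/(1+\lambda)}\rfloor$, $\pi=K/n$ and $b=n^{-a}$. If $\lambda\ge2$, choose
$$q=1,\qquad\frac{\lambda-1}{\lambda+1}<a<\frac\lambda{\gamma(\lambda+1)}.$$
If $\lambda<2$, choose $a=1/3$ and $q=n^{1/3}(\log n)/K$. In both cases $q\le1$ for large $n$, and
$$\pi+\pi q^2/b+\pi q^3/b^\gamma\to0,\qquad qK/(nbR_n)\to\infty.\tag{5.9}$$
Choose sample sizes $n_m$, and write $K_m,\pi_m,q_m,b_m$ for the corresponding parameters. Take them so large and sparse that $q_m\le1$, $b_m\le1/2$, $K_{m+1}\ge2K_m$, and the first expression in (5.9) has sum at most $1/8$.

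**The process.** Let $f$ be the trapezoidal density that equals $1/2$ on $[0,1]$ and vanishes outside $[-1,2]$. Independently for each time $i\in\mathbb Z$ and each $m$, start an episode of level $m$ with probability $1/n_m$. The episode lasts $K_m$ steps. It chooses uniformly one of the bins of width $b_m$ contained in $[0,1]$, and it claims each of its times independently with probability $q_m$.

Given the episodes, generate the $X_i$ independently. If exactly one episode claims time $i$, let $X_i$ be uniform on its bin; we say that this episode governs $X_i$. Otherwise give $X_i$ the density
$$g=\frac{f-\sum_m\pi_m'h_m}{1-\sum_m\pi_m'}.$$
Here $\pi_m'\le\pi_m$ is the probability that an episode of level $m$ governs $X_i$, and $h_m\le2$ is the uniform density on the union of the bins available at level $m$. Then $0\le g\le2$, and $\{X_i\}$ is strictly stationary with density $f$.

**Mixing.** Removing all episodes that start at times $\le0$ makes the observations at positive times independent of the original past. This leaves $(X_i)_{i\ge k}$ unchanged unless a removed episode is still running at time $k$. Hence
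$$\alpha(k)\le2\sum_{m:K_m>k}\pi_m\le2\sum_{m:K_m>k}K_m^{-\lambda}\le Ck^{-\lambda}.$$

**Joint distributions.** Condition on the starts and the claims, but not on the chosen bins. Groups of observations governed by different episodes, and the ungoverned observations, are then independent. Every observation has density at most $2$.

A given pair is governed by one episode of level $m$ with probability at most $\pi_mq_m^2$. Its conditional density is then at most $2/b_m$. The bivariate densities are therefore at most $4+2\sum_m\pi_mq_m^2/b_m$, which proves (A3).

A given triple is governed by one episode of level $m$ with probability at most $\pi_mq_m^3$. The event in (B1) then has conditional probability at most $\min(1,2\varepsilon/b_m)^2\le(2\varepsilon/b_m)^\gamma$. If exactly two of the three share such an episode, the bound is $C\varepsilon^2/b_m$. If no two share an episode, it is $C\varepsilon^2$. For $\varepsilon\le1$, the total is at most
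$$C\varepsilon^2+C\varepsilon^2\sum_m\pi_mq_m^2/b_m+C\varepsilon^\gamma\sum_m\pi_mq_m^3/b_m^\gamma\le C\varepsilon^\gamma.$$
For $\varepsilon>1$ the required bound is trivial.

**Failure of the rate.** Let $n=n_m$ with $m$ large. With probability bounded away from zero, an episode of level $m$ starts in $[1,n/2]$. Condition on the first such start.

W.h.p. this episode claims at least $\frac34q_mK_m$ times, all in $[1,n]$. The expected number of its claimed times that are also claimed by another episode is at most $q_mK_m/8$. By Markov's inequality, with probability at least $1/3$ it governs $N\ge q_mK_m/2$ observations.

Now condition on everything except its bin and the values it governs. Two different choices of the bin give count vectors at supremum distance $N$. So at most one choice gives $\sup_j|S_j|<N/2$, while there are at least two choices. Consequently,
$$\liminf_{m\to\infty}P\Big(\sup_j|S_j|\ge q_mK_m/4\Big)>0.$$
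By (4.1) and (5.9), $\|f_n-f\|_\infty/R_n$ is not bounded in probability. □
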